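# At Fixed Output Dimension, Minimizers of the Truncated LS-Net Loss Diverge under Refinement: A Sharp Rate for a Transmission Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LS-Net method learns $N$ basis functions for a parametric PDE by minimizing an averaged residual. Its approximation theorem concerns the exact dual norm of the residual, which the implementation truncates to finitely many test functions. We show that the truncated minimization problem is inconsistent. We consider the method's two-dimensional transmission benchmark with $Q$ circular inclusions, $M\times M$ Fourier test functions and exact integration. For all $N$ and $M$, the minimum of the truncated loss over $N$-dimensional trial spaces is zero, although the optimal continuum loss is positive. For fixed $N$, every approximation whose truncated loss stays a fixed margin below that optimum has root-mean-square $H^1$-error at least $c\sqrt M$. This rate is attained when $N\ge Q+1$. When $N\le Q$, the exact minimizers diverge faster than every power of $M$. The lower bound also holds for all near-minimizers of one sufficiently wide sigmoid network with at least $Q+2$ smooth outputs, whose size does not depend on $M$.

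## 1 Introduction

Reduced models for a parametric Partial Differential Equation (PDE) approximate all of its solutions from one low-dimensional space. The LS-Net method of Baharlouei, Taylor, Uriarte and Pardo [1] takes this space to be the span of the $N$ outputs of a Neural Network (NN). A least-squares (LS) solver selects the minimum-residual element for each parameter, and the NN is trained on the mean squared residual. They prove that a large enough NN makes both this loss and the mean squared error arbitrarily small.

That theorem measures the residual in an exact dual norm. For weak formulations, the implementation uses the Deep Fourier Residual (DFR) loss [10], which retains finitely many Fourier modes. One would expect minimizers of the truncated loss to become as accurate as those of the continuum loss when more modes are retained. We show that, for the transmission problem of [1, Section 3.3] and fixed $N$, their errors tend to infinity.

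Truncated losses are already known to have spurious minimizers. Berrone, Canuto and Pintore [2] exhibit spurious modes in variational physics-informed NNs. Langer [6] proves for several neural variational methods that finitely many measurements permit minimizers arbitrarily far from the solution. Rojas et al. [8] show that a discrete dual norm controls the error modulo the functions that the test space cannot see. They control the full error, up to an oscillation term, under a local Fortin assumption. Adaptive test spaces are studied in [11], and regularization against the overfitting of collocation losses in [4].

These works concern a single PDE, whose exact solution has zero truncated residual. The difficulty is then to select a good minimizer among bad ones. In the parametric problem below, *every* minimizer is bad for large $M$, so no selection rule can help.

In this work, we prove the following for fixed $N$.

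1. The optimal truncated loss is zero for every $M$, and the optimal continuum loss is positive. Undercutting the latter by a fixed margin forces an error of order at least $\sqrt M$.
2. The smallest error among exact minimizers has order exactly $\sqrt M$ if $N$ is at least the number $Q+1$ of materials. Otherwise it grows faster than every power of $M$.
3. A sufficiently wide NN of the type used in [1], with at least $Q+2$ smooth outputs, undercuts the continuum optimum for every $M$ without growing in size.

We also bound the smallest error from both sides uniformly in $N$, find the scale of the penalty that restores the optimal loss value, and obtain divergence for finite element test spaces. The lower bound builds on an estimate of Aubin–Nitsche type, and the upper bound on a Fortin operator. In spirit, the result resembles the law of robustness of Bubeck and Sellke [3], where fitting data below the noise level forces a large Lipschitz constant.

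The results have limitations. Spatial integrals are exact. The basis is optimized for each $M$, so we make no claim about refining the LS system for a frozen basis. The constant in the lower bound depends on $N$ and may be very small, and we do not claim that gradient descent finds these minimizers. In particular, there is no conflict with the experiments in [1].

Section 2 gives the setting and states the theorems. Section 3 contains the constructions, and Section 4 the conclusions. The Appendix proves the auxiliary estimates and the lower bounds.

## 2 Methodology

We first describe the continuum problem, then its truncation, and finally the NN. Unless stated otherwise, the constants $c,C>0$ depend only on the geometry.

### 2.1 Parametric residual minimization

Let $\Omega=(-1,1)^2$. Let $\Omega_i=D(a_i,r_i)$, $1\le i\le Q$, be $Q\ge1$ open discs whose closures are disjoint and contained in $\Omega$. Set $\Gamma_i=\partial\Omega_i$, $\Gamma=\bigcup_i\Gamma_i$ and $\Omega_0=\Omega\setminus\bigcup_{i\ge1}\overline{\Omega_i}$. The parameter space $\mathbb P=[1,10]^Q$ carries the uniform probability measure $\mu$. We identify $p\in\mathbb P$ with the function equal to $p_i$ on $\Omega_i$, where $p_0=1$.

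Write $H=H^1_0(\Omega)$ and
$$(u,w)=\int_\Omega\nabla u\cdot\nabla w,\qquad \|u\|^2=(u,u),\qquad |u|_\Gamma=\|u\|_{L^2(\Gamma)}.$$
With the lift $g=\cos(\pi x_1/2)$, the exact solution $\mathfrak u^p\in g+H$ satisfies
$$\int_\Omega p\,\nabla\mathfrak u^p\cdot\nabla w=0,\qquad\forall w\in H.$$
The benchmark of [1] has $Q=4$, $r_i=1/4$ and $a_i=(\pm\frac12,\pm\frac12)$.

Define $T_i,\mathscr B^p:H^1(\Omega)\to H$ by
$$(T_iu,w)=\int_{\Omega_i}\nabla u\cdot\nabla w\quad\forall w\in H,\qquad \mathscr B^p=\sum_{i=0}^Qp_iT_i .$$
Then $\mathscr B^p\mathfrak u^p=0$, and $\|\mathscr B^pu\|$ is the dual norm of the residual of $u$. On $H$ we have $I\le\mathscr B^p\le10I$. The harmonic function with boundary values $g$ is
$$h=\frac{\cos(\pi x_1/2)\cosh(\pi x_2/2)}{\cosh(\pi/2)},$$
and therefore
$$\mathscr B^pu=u-h+\sum_{i=1}^Q(p_i-1)T_iu,\qquad u\in g+H. \tag{1}$$

Let $\mathcal S_N$ be the set of measurable families $u=(u^p)_{p\in\mathbb P}$ such that $u^p\in g+X$ for almost every $p$, for some subspace $X\subset H$ with $\dim X\le N$. The continuum loss, its optimal value and the error are
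$$\mathcal L(u)=\int_{\mathbb P}\|\mathscr B^pu^p\|^2d\mu,\qquad \ell_N=\inf_{\mathcal S_N}\mathcal L,\qquad \mathcal E(u)=\Big(\int_{\mathbb P}\|u^p-\mathfrak u^p\|^2d\mu\Big)^{1/2}.$$
They satisfy $\mathcal E^2\le\mathcal L\le100\,\mathcal E^2$.

### 2.2 Loss function discretization

The DFR test space $\mathbb V_M$ is spanned by the Dirichlet eigenfunctions
$$\sin\frac{m_1\pi(x_1+1)}2\,\sin\frac{m_2\pi(x_2+1)}2,\qquad 1\le m_1,m_2\le M.$$
The orthogonal projection $P_M$ onto $\mathbb V_M$ is the same in $H$ and in $L^2(\Omega)$. The truncated loss is
$$\mathcal L_M(u)=\int_{\mathbb P}\|P_M\mathscr B^pu^p\|^2d\mu .$$
For a fixed family $u$, it increases to $\mathcal L(u)$ as $M\to\infty$. The minimum values behave differently.

**Theorem 2.1.** *For all $N,M\ge1$,*
$$\min_{\mathcal S_N}\mathcal L_M=0<\ell_N .$$
*Moreover, for every $0\le\tau<\ell_N$ there is $c_{N,\tau}>0$ such that, for all $M\ge1$ and $u\in\mathcal S_N$,*
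$$\mathcal L_M(u)\le\tau\quad\Longrightarrow\quad\mathcal E(u)\ge c_{N,\tau}\sqrt M .$$

The threshold $\ell_N$ cannot be raised. If $\tau>\ell_N$, a single family of finite error satisfies $\mathcal L_M\le\mathcal L\le\tau$ for all $M$.

To discuss the rate, we introduce the error of the best minimizer,
$$E_{N,M}=\inf\{\mathcal E(u):u\in\mathcal S_N,\ \mathcal L_M(u)=0\}.$$
We compare it with the Proper Orthogonal Decomposition error in a norm that weights the interfaces:
$$\|e\|_M^2=\|e\|^2+M|e|_\Gamma^2,\qquad d_{n,M}^2=\inf_{u\in\mathcal S_n}\int_{\mathbb P}\|u^p-\mathfrak u^p\|_M^2\,d\mu .$$

**Theorem 2.2.**

*(a) If $N\ge Q+1$, then $c_{N,0}\sqrt M\le E_{N,M}\le C\sqrt M$ for all $M$. If also $M^2\ge2Q+1$, the upper bound is achieved by $Q+1$ basis functions whose LS matrix has full column rank for every $p\in\mathbb P$.*

*(b) If $1\le N\le Q$, then $M^{-s}E_{N,M}\to\infty$ as $M\to\infty$, for every $s>0$.*

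*(c) With constants independent of $n$, $N$ and $M$, we have $E_{N,M}\ge c\,d_{N,M}$, and*
$$E_{N,M}\le C\,d_{n,M}\qquad\text{whenever } N\ge n+(Q+1)^2(n+1).$$

Up to a constant factor in $N$, part (c) determines how fast the number of outputs must grow with $M$ for some sequence of minimizers to converge.

### 2.3 Neural network architecture

As in [1, Section 3.3], consider the basis functions
$$u^\alpha_n=\varphi\,\psi_n\,\bar u^\alpha_n,\qquad \varphi=(x_1^2-1)(x_2^2-1),\qquad 1\le n\le N.$$
Here $\bar{\mathbf u}^\alpha$ is a fully-connected NN with unconstrained weights and biases $\alpha$. It has three hidden layers and an output layer, all with the activation $\sigma(t)=1/(1+e^{-t})$. The $\psi_n$ are fixed Lipschitz functions, and we call an output *smooth* if $\psi_n=1$. The benchmark has 15 smooth outputs.

The LS solver minimizes $\|P_M\mathscr B^pu\|$ over $u\in g+\operatorname{span}\{u_n^\alpha\}$, with ties broken in any measurable way. This produces a family $u^{\alpha,M}\in\mathcal S_N$, and the training loss is $\mathcal L_M(\alpha):=\mathcal L_M(u^{\alpha,M})$.

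**Theorem 2.3.** *Suppose that at least $Q+2$ of the $N$ outputs are smooth. There are $W$ and $c_N>0$, depending only on $N$ and the geometry, with the following property. If each hidden layer has at least $W$ neurons, then for every $M\ge1$,*
$$\mathcal L_M(\alpha)\le\inf_\beta\mathcal L_M(\beta)+\frac{\ell_N}4\quad\Longrightarrow\quad\mathcal E(u^{\alpha,M})\ge c_N\sqrt M .$$

The proofs are completed in the Appendix.

## 3 Model Constructions

Let $H_\Gamma$ consist of the functions in $H$ with zero trace on $\Gamma$. If $y\in H_\Gamma$, then each $1_{\Omega_i}y$ belongs to $H$, and
$$\mathscr B^p(y/p)=y. \tag{2}$$
Thus a residual that vanishes on the interfaces can be removed, for all $p$ at once, with $Q+1$ basis functions. Moreover, the test space cannot distinguish an arbitrary residual from one that vanishes there. Indeed, Proposition A.3 provides a linear map $\Pi:H\to H_\Gamma$ with
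$$P_M\Pi=P_M,\qquad\|\Pi u\|\le C\|u\|_M. \tag{3}$$
Throughout this section, we fix $h_0\in C_c^\infty(\Omega)$ equal to $h$ near the closed discs.

### 3.1 A single basis function

For $0\le i\le Q$,
$$P_M\,C_c^\infty(\Omega_i)=\mathbb V_M. \tag{4}$$
To see this, let $w\in\mathbb V_M$ be orthogonal to $C_c^\infty(\Omega_i)$. Then $w$ is harmonic in $\Omega_i$. By analyticity it is harmonic in $\Omega$, so $w=0$.

Choose $y_i\in C_c^\infty(\Omega_i)$ with $P_My_i=-P_MT_ig$, and set $u=g+\sum_{i=0}^Qy_i$. Since $T_iy_j=\delta_{ij}y_j$, we have $P_MT_iu=0$ for every $i$. This one smooth function therefore has zero truncated residual for every parameter, and $\min_{\mathcal S_1}\mathcal L_M=0$.

### 3.2 One basis function per material

Set $w=h-h_0+\Pi h_0$. By (3),
$$w\in g+H,\qquad w|_\Gamma=0,\qquad P_M(w-h)=0,\qquad\|w\|\le C\sqrt M. \tag{5}$$
The family
$$u^p=\frac wp=g+(1_{\Omega_0}w-g)+\sum_{i=1}^Q\frac1{p_i}1_{\Omega_i}w$$
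belongs to $\mathcal S_{Q+1}$ and satisfies $\mathscr B^pu^p=w-h$. Hence $\mathcal L_M(u)=0$ and $\mathcal E(u)\le C\sqrt M$.

Now suppose $M^2\ge2Q+1$. Add to $w$ a small function $\sum_{i\ge1}(y_i-y_i')$, where $y_i\in C_c^\infty(\Omega_i)$, $y_i'\in C_c^\infty(\Omega_0)$ and $P_My_i=P_My_i'$. This preserves (5). By (4), we can choose it so that the $Q$ vectors $P_M(1_{\Omega_i}w)$, $i\ge1$, are linearly independent modulo $\operatorname{span}\{P_MT_jg\}_{j=0}^Q$.

The range of the LS matrix contains these $Q$ vectors. It also contains $P_M\mathscr B^p(u^p-g)=-P_M\mathscr B^pg$. This vector is nonzero, because testing $\mathscr B^pg$ with the lowest mode gives
$$\frac{\pi^2}4\int_\Omega p\,\sin^2\frac{\pi x_1}2\cos\frac{\pi x_2}2>0 .$$
The matrix thus has rank $Q+1$ for every $p$, and $u^p$ is the unique LS solution.

### 3.3 Correction of an arbitrary approximation

Let $\tilde u\in\mathcal S_n$ have trial space $X$, and put $e^p=\tilde u^p-\mathfrak u^p$. The residuals $\rho^p=\mathscr B^p\tilde u^p=\mathscr B^pe^p$ lie in
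$$Y=\sum_{i=0}^QT_i(X+\mathbb Rg),\qquad\dim Y\le(Q+1)(n+1).$$
Define $u^p=\tilde u^p-(\Pi\rho^p)/p$. By (2) and (3), $P_M\mathscr B^pu^p=0$. The functions $u^p-g$ lie in $X+\sum_{i=0}^Q1_{\Omega_i}\Pi Y$, whose dimension is at most $n+(Q+1)^2(n+1)$. By (3) and Proposition A.2,
$$\|u^p-\mathfrak u^p\|\le\|e^p\|+C\|\mathscr B^pe^p\|_M\le C\|e^p\|_M .$$
This proves the upper bound in Theorem 2.2(c).

### 3.4 A sigmoid network of fixed size

The interface layers can also be produced by steep sigmoids, which requires large weights but no additional neurons.

**Proposition 3.1.** *Suppose that at least $Q+2$ outputs are smooth. For every $\tau>0$ there is $W$, depending only on $\tau$ and the geometry, such that hidden widths of at least $W$ give $\inf_\alpha\mathcal L_M(\alpha)\le\tau$ for all $M$.*

*Proof.* Fix $\eta>0$ with $(19\eta)^2<\tau$. Products of $\varphi$ with polynomials are dense in $H$. Choose polynomials $f_0,f_1$ with
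$$\|g+\varphi f_0-h\|\le\eta,\qquad\|\varphi f_1-h_0\|\le\eta .$$
For $t>0$, define
$$q_i=r_i^2-|x-a_i|^2,\qquad s_i^\pm=\sigma(\pm t^2q_i-t),\qquad J_i=\frac{s_i^+}{p_i}+s_i^--1,$$
$$u_t^p=g+\varphi f_0+\varphi f_1\sum_{i=1}^QJ_i=g+\varphi F_0+\sum_{i=1}^Q\frac{\varphi F_i}{p_i},$$
where $F_0=f_0+f_1\sum_i(s_i^--1)$ and $F_i=f_1s_i^+$.

*The limit $t\to\infty$.* We have $s_i^+\to1_{\Omega_i}$ and $s_i^-\to1-1_{\Omega_i}$ boundedly off $\Gamma_i$. Both functions are monotone in $|x-a_i|$, and both equal $\sigma(-t)\to0$ on $\Gamma_i$. Hence the variation of $s_i^+$ concentrates on the inner side of $\Gamma_i$, and that of $s_i^-$ on the outer side. With $\nu$ the outward normal, we obtain the weak limits of measures
$$p\nabla s_i^+\,dx\rightharpoonup-p_i\,\nu\,ds|_{\Gamma_i},\qquad p\nabla s_i^-\,dx\rightharpoonup\nu\,ds|_{\Gamma_i}.$$
Consequently $p\nabla J_i\,dx\rightharpoonup0$, while $pJ_i\to(1-p_i)1_{\Omega_i}$ boundedly almost everywhere.

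Test these limits with the smooth functions in $\mathbb V_M$. Since $\mathscr B^ph=\sum_{i\ge1}(p_i-1)T_ih_0$ by (1), we find
$$P_M\mathscr B^pu_t^p\longrightarrow P_M\Big[\mathscr B^p(g+\varphi f_0-h)+\sum_{i=1}^Q(1-p_i)T_i(\varphi f_1-h_0)\Big].$$
The convergence is uniform in $p$, because the dependence on $p$ is through finitely many bounded functions. The limit has norm at most $10\eta+9\eta$. For each $M$, there is therefore a $t$ with $\mathcal L_M(u_t)<\tau$.

*Realization by the NN.* We use a classical fact [7]. Every polynomial is a limit in $C^1_{\rm loc}$ of linear combinations of functions $\sigma(\omega\cdot x+b)$, with a number of terms depending only on its degree and its number of variables. Indeed, choose $b$ at which no derivative of $\sigma$ vanishes, and replace the derivative in
$$\partial_\omega^\gamma\sigma(\omega\cdot x+b)\big|_{\omega=0}=\sigma^{(|\gamma|)}(b)\,x^\gamma$$
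by a difference quotient.

Use the first hidden layer to approximate $x_1$, $x_2$ and the $q_i$. Use the second to approximate $x_1$, $x_2$ and the $s_i^\pm$. Use the third to approximate $F_0,\dots,F_Q$, which are fixed polynomials in these quantities. The widths depend neither on $t$ nor on the accuracy. Surplus neurons receive zero outgoing weights.

Finally, $\frac4\epsilon(\sigma(\epsilon F_i)-\sigma(0))\to F_i$ in $C^1(\overline\Omega)$ as $\epsilon\to0$. Thus $Q+2$ smooth outputs, one of which is $\varphi\,\sigma(0)$, span functions arbitrarily close in $H$ to $\varphi F_0,\dots,\varphi F_Q$. The LS solver does at least as well as the bounded coefficients $1,1/p_1,\dots,1/p_Q$ applied to these functions. ∎

## 4 Conclusions

For the transmission benchmark with a fixed number of outputs, the accuracy of minimizers of the continuum LS-Net loss does not carry over to minimizers of the truncated loss, however many test functions are used. Thin interface layers allow the truncated loss to fall below the continuum optimum, so exact minimization forces the error to grow. The smallest possible growth is of order $\sqrt M$ when there is at least one basis function per material, and faster than every power otherwise.

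A penalty that vanishes more slowly than $1/M$ restores the optimal loss value (Corollary A.5). Replacing the Fourier modes by finite elements does not, even on fitted meshes (Corollary A.6). We leave open which penalties give strong convergence of the minimizers, and whether gradient training reaches the layers of Section 3.4.

## Appendix: Lower Bounds for the Truncated LS-Net Loss

**Proposition A.1.** *The solutions $\mathfrak u^p$ span an infinite-dimensional space, and $\ell_N>0$ for every $N$.*

*Proof.* Since $\mathcal L\ge\mathcal E^2$, the number $\ell_N$ is at least the sum of all but the first $N$ eigenvalues of the covariance operator $\int(\mathfrak u^p-g)\otimes(\mathfrak u^p-g)\,d\mu$. If this sum is zero, then almost all solutions lie in a finite-dimensional space, and by continuity all of them do. It suffices to exclude this.

Take $p=(1+t,1,\dots,1)$ with $t\ge0$ small. By (1), $\mathfrak u^p=\sum_k(-t)^kT_1^kh$. If the solutions spanned a finite-dimensional space, so would the functions $T_1^kh$.

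We use the method of images. Write $\Omega_1=D(a,r)$. For $f$ harmonic near $\overline{\Omega_1}$, set
$$f^*(x)=f\Big(a+r^2\frac{x-a}{|x-a|^2}\Big),$$
and let $Rf$ be the harmonic function in $\Omega$ with boundary values $f^*$. On $\Gamma_1$ we have $f^*=f$ and $\partial_\nu f^*=-\partial_\nu f$. Integration by parts then shows that
$$T_1f=\tfrac12(f-Rf)\ \text{ in }\Omega_1,\qquad T_1f=\tfrac12(f^*-Rf)\ \text{ in }\Omega\setminus\Omega_1 .$$
Thus $R=I-2T_1$ on $\Omega_1$. We reach a contradiction by showing that the $R^kh$ are linearly independent there.

Let $d>r$ be the distance from $a$ to $\partial\Omega$, attained at $a+d\mathbf e$. Define
$$\varrho_0=\infty,\qquad\varrho_{k+1}=2d-r^2/\varrho_k .$$
This sequence is strictly decreasing and stays above $d$. We claim that $R^kh$ continues harmonically to $D(a,\varrho_k)$ and, for $k\ge1$, cannot be continued across $a+\varrho_k\mathbf e$. The case $k=0$ holds because $h$ is entire.

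Assume the claim for $f=R^kh$, and put $s=r^2/\varrho_k$. Then $f^*$ is harmonic for $|x-a|>s$ and cannot be continued across $a+s\mathbf e$. For $k=0$, the latter follows because $h$ is unbounded in the plane.

The function $Rf-f^*$ is harmonic in $\Omega\setminus\{|x-a|\le s\}$ and vanishes on $\partial\Omega$. Repeated odd reflection continues it to the plane minus the images of $\{|x-a|\le s\}$. Apart from $a$, the centers of these images lie at distance at least $2d$ from $a$, and one of them is $a+2d\mathbf e$. Hence $Rf-f^*$ is harmonic for $s<|x-a|<2d-s$. It cannot be continued across $a+(2d-s)\mathbf e$, which is the mirror image of $a+s\mathbf e$. As $f^*$ is harmonic for $|x-a|>s$, the claim follows for $Rf$.

Since the radii $\varrho_k$ decrease strictly, no $R^kh$ is a linear combination of its predecessors. ∎

**Proposition A.2.** *Let $p\in\mathbb P$, $e\in H$ and $z=\mathscr B^pe$. Then*
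$$c|e|_\Gamma\le|z|_\Gamma\le C|e|_\Gamma. \tag{6}$$
*If in addition $P_Mz=0$, then*
$$|e|_\Gamma+\|e\|_{L^2(\Omega)}\le CM^{-1/2}\|z\|. \tag{7}$$

*Proof.* Let $G$ be the Dirichlet Green function of $\Omega$. For smooth $e$ and $i\ge1$, Green's formula gives
$$T_ie=1_{\Omega_i}e+\mathcal D_ie,\qquad\mathcal D_ie(x)=\int_{\Gamma_i}e(y)\,\partial_{\nu_y}G(x,y)\,ds_y .$$
The kernel is bounded by $C|x-y|^{-1}$. Splitting this into the powers $-\frac14$ and $-\frac34$ and applying the Cauchy–Schwarz inequality shows that $\mathcal D_i:L^2(\Gamma_i)\to L^2(\Omega)$ is bounded.

By the jump relation for double-layer potentials [5], the trace of $T_ie$ on $\Gamma$ is $\frac121_{\Gamma_i}e+K_ie$, where $K_i$ has kernel $\partial_{\nu_y}G$ on $\Gamma\times\Gamma_i$. This kernel is smooth, because the logarithmic part of $G$ contributes the constant $-1/(4\pi r_i)$ on $\Gamma_i\times\Gamma_i$. By density, for all $e\in H$,
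$$z=pe+\sum_{i=1}^Q(p_i-1)\mathcal D_ie,\qquad z|_\Gamma=\mathcal K^p(e|_\Gamma),\qquad\mathcal K^p=\sum_{i=1}^Q\Big[\frac{1+p_i}21_{\Gamma_i}+(p_i-1)K_i\Big]. \tag{8}$$

The operator $\mathcal K^p$ is Fredholm of index zero on $L^2(\Gamma)$. An element of its kernel is smooth, so it has an extension $e\in H$ that is harmonic in each $\Omega_i$. This extension is orthogonal to $H_\Gamma$, while $\mathscr B^pe\in H_\Gamma$. Hence $(\mathscr B^pe,e)=0$ and $e=0$. Therefore $\mathcal K^p$ is invertible. The inverses are uniformly bounded because $\mathbb P$ is compact, which proves (6).

If $P_Mz=0$, then $\|z\|_{L^2}\le\|z\|/M$. The trace inequality
$$|u|_\Gamma^2\le C\|u\|_{L^2}\|u\|,\qquad u\in H, \tag{9}$$
then gives $|z|_\Gamma\le CM^{-1/2}\|z\|$. Now (7) follows from (6) and the first identity in (8). ∎

**Proposition A.3.** *For every $M$, there is a linear map $\Pi:H\to H_\Gamma$ satisfying (3).*

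*Proof.* Let $\varepsilon=\theta/M$, with $\theta\in(0,1)$ small. Let $U$ be the $\varepsilon$-neighborhood of $\Gamma$, and set
$$\chi=\big(1-\operatorname{dist}(\cdot,\Gamma)/\varepsilon\big)_+,\qquad[u]=\|u\|+\varepsilon^{-1/2}|u|_\Gamma .$$
Integration along radii gives
$$\|u\|_{L^2(U)}\le C\varepsilon[u],\qquad\text{and hence}\qquad\|\chi u\|\le C[u].$$
For $w\in\mathbb V_M$ we have $\|w\|\le3M\|w\|_{L^2}$. Together with (9), this yields
$$\varepsilon[w]\le C\sqrt\theta\,\|w\|_{L^2},\qquad\|w\|_{L^2(U)}\le C\sqrt\theta\,\|w\|_{L^2}.$$

Define $Su=P_M(\chi u)$. Then
$$\|Su\|_{L^2}^2=\int_U\chi u\,Su\le C\varepsilon[u]\,\sqrt\theta\,\|Su\|_{L^2},$$
and so $[Su]\le C\theta[u]$. Fix $\theta$, depending only on the geometry, so that $[Su]\le\frac12[u]$. Put
$$u'=(I-S)^{-1}u,\qquad\Pi u=u-(I-P_M)(\chi u').$$
Clearly $P_M\Pi u=P_Mu$. Since $\chi=1$ on $\Gamma$, the trace of $\Pi u$ is that of $u-(I-S)u'=0$. Finally, $\|\Pi u\|\le\|u\|+C[u']\le C\|u\|_M$. ∎

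**Proposition A.4.** *If $u_k\in\mathcal S_N$ and $\mathcal E(u_k)/\sqrt{M_k}\to0$, then $\liminf_k\mathcal L_{M_k}(u_k)\ge\ell_N$.*

*Proof.* After passing to a subsequence, we may assume that $\mathcal L_{M_k}(u_k)\to\tau<\infty$. Split the error as
$$u_k^p-\mathfrak u^p=e_k^p+\tilde e_k^p,\qquad e_k^p=(\mathscr B^p|_H)^{-1}P_{M_k}\mathscr B^pu_k^p .$$
Then $\mathscr B^p\tilde e_k^p=(I-P_{M_k})\mathscr B^p(u_k^p-\mathfrak u^p)$. By (7),
$$\|\tilde e_k\|_{L^2(\mathbb P\times\Omega)}\le CM_k^{-1/2}\mathcal E(u_k)\to0 .$$
On the other hand, $\int\|\mathscr B^pe_k^p\|^2d\mu=\mathcal L_{M_k}(u_k)$. A subsequence of $e_k$ therefore converges weakly in $L^2(\mathbb P;H)$ to some $e$. By weak lower semicontinuity, $u=\mathfrak u+e$ satisfies $\mathcal L(u)\le\tau$.

It remains to show that $u\in\mathcal S_N$. We have $u_k-g\rightharpoonup u-g$ in $L^2(\mathbb P\times\Omega)$. Each $u_k-g$ is the kernel of an integral operator of rank at most $N$. A kernel $f$ has this property exactly when
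$$\det\big(\langle f,\phi_i\otimes\phi_j'\rangle_{L^2}\big)_{i,j=1}^{N+1}=0\qquad\text{for all }\phi_i\in L^2(\mathbb P),\ \phi_j'\in L^2(\Omega),$$
and these identities pass to weak limits. Hence $u^p-g$ lies almost everywhere in a subspace of $L^2(\Omega)$ of dimension at most $N$. Intersecting it with $H$ gives $u\in\mathcal S_N$, and so $\ell_N\le\tau$. ∎

**Proof of Theorem 2.1.** The first assertion follows from Section 3.1 and Proposition A.1. If the second failed, there would be $u_k\in\mathcal S_N$ and $M_k$ with $\mathcal L_{M_k}(u_k)\le\tau<\ell_N$ and $\mathcal E(u_k)/\sqrt{M_k}\to0$. This contradicts Proposition A.4. ∎

**Proof of Theorem 2.2.** Part (a) follows from Theorem 2.1 and Section 3.2. The upper bound in (c) was proved in Section 3.3. If $\mathcal L_M(u)=0$, then (7) gives $\|u^p-\mathfrak u^p\|_M\le C\|u^p-\mathfrak u^p\|$ almost everywhere, which is the lower bound in (c).

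For (b), we show that a zero-loss approximation of polynomial size essentially determines its parameter, and then count dimensions. Suppose that $N\le Q$ and that, for some $s$ and infinitely many $M$, there is $u\in\mathcal S_N$ with $\mathcal L_M(u)=0$ and $\mathcal E(u)\le M^s$. Let $X$ be its trial space.

Below, $M$ is large. The letter $A$ denotes exponents that depend only on $s$ and the geometry and may change from line to line. A quantity is *negligible* if it is $O(M^{-k})$ for every $k$, uniformly in the parameters considered.

By Chebyshev's inequality, there is $\mathbb P_1\subset\mathbb P$ with $\mu(\mathbb P_1)\ge\frac12$ on which
$$u^p\in g+X,\qquad\|u^p\|_{H^1}\le M^A,\qquad P_M\rho^p=0,\quad\text{where }\rho^p=\mathscr B^pu^p .$$
On a bounded subset of $C_c^\infty(\Omega)$, the sine coefficients decay uniformly faster than every power. For $w$ in such a subset, both $(\rho^p,w)$ and $\int\rho^pw$ are therefore negligible.

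*Step 1: the gradient in each disc is detectable.* Fix $i\ge1$ and $p\in\mathbb P_1$. By (1),
$$F:=u^p+(p_i-1)T_iu^p-\rho^p=h-\sum_{j\ne0,i}(p_j-1)T_ju^p .$$
Thus $F$ is harmonic in the connected set $U_i=\Omega\setminus\bigcup_{j\ne0,i}\overline{\Omega_j}$, and $F-h\in H$.

Reflect $F-h$ oddly across the top side of the square. Since $h$ is entire, this continues $\Phi=\partial_1F-\mathrm i\,\partial_2F$ holomorphically to a fixed connected open set, on which its $L^2$-norm is at most $M^A$. At the point $(\frac12,1)$ of this set, $|\Phi|\ge|\partial_1g|>1$. Apply the three-circles theorem along a fixed chain of discs from $D_i:=D(a_i,r_i/4)$ to this point. For a fixed $\kappa\in(0,1)$, it gives $1\le(\sup_{D_i}|\Phi|)^\kappa M^A$, and hence
$$\sup_{D_i}|\nabla F|\ge M^{-A}.$$
The second derivatives of $F$ are bounded by $M^A$ on $D_i$. There is therefore a net of at most $M^A$ points of $D_i$, independent of $p$, that contains a point $b$ with $|\partial_jF(b)|\ge M^{-A}$ for some $j\in\{1,2\}$.

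Let $\zeta\in C_c^\infty(D(0,r_i/4))$ be a fixed radial function of integral one, and put $\xi=-\partial_j\zeta(\cdot-b)$. Let $w'$ be the mean-zero solution of $-\Delta w'=\xi$ in $\Omega_i$ with zero Neumann data. Let $w''\in H$ solve $-\Delta w''=\xi$ in $\Omega$. By the mean value property,
$$\partial_jF(b)=\int F\xi=\int_{\Omega_i}\nabla u^p\cdot\nabla w'+(p_i-1)\int_{\Omega_i}\nabla u^p\cdot\nabla w''-\int\rho^p\xi .$$
The last term is negligible. So one of the two integrals over $\Omega_i$ has modulus at least $M^{-A}$.

As $b$ and $j$ vary, $w'$ and $w''$ remain in a bounded subset of $C^\infty(\overline{\Omega_i})$. A continuous extension operator [9] and a fixed cutoff map this into a bounded subset of $C_c^\infty(U_i)$. We have thus obtained at most $M^A$ candidate test functions for each disc. By the pigeonhole principle, there are $\mathbb P_2\subset\mathbb P_1$ and candidates $w_i\in C_c^\infty(U_i)$ such that
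$$\mu(\mathbb P_2)\ge M^{-A},\qquad|(T_iu^p,w_i)|\ge M^{-A}\quad\text{for all }p\in\mathbb P_2,\ 1\le i\le Q. \tag{10}$$

*Step 2: recovery of the parameter.* Since $w_i$ vanishes on the other discs,
$$p_i(T_iu^p,w_i)+(T_0u^p,w_i)=(\rho^p,w_i),$$
which is negligible. Subtracting these identities for $p,p'\in\mathbb P_2$ and using (10), we obtain
$$|p-p'|\le M^A\|u^p-u^{p'}\|+\text{a negligible term}. \tag{11}$$

*Step 3: dimension count.* The lift $g$ is not harmonic in $\Omega_0$. We can therefore fix $w_0\in C_c^\infty(\Omega_0)$ with $(g,w_0)=-1$, and then
$$(u^p-g,w_0)=1+(\rho^p,w_0).$$
Dividing $u^p-g$ by this number moves it a negligible distance and places it in $\{v\in X:(v,w_0)=1\}$. This affine space has dimension at most $Q-1$.

For any fixed $k\ge1$ and large $M$, the set $\{u^p:p\in\mathbb P_2\}$ is thus covered by $M^{A+k(Q-1)}$ sets of diameter $M^{-k}$. By (11), each of them accounts for parameters of measure at most $M^{A-kQ}$. Hence $\mu(\mathbb P_2)\le M^{A-k}$, with $A$ independent of $k$. For large $k$, this contradicts (10). ∎

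**Proof of Theorem 2.3.** Take $W$ from Proposition 3.1 with $\tau=\ell_N/4$. Every $\alpha$ as in the statement then has $\mathcal L_M(\alpha)\le\ell_N/2$, and Theorem 2.1 applies. ∎

**Corollary A.5.** *Fix $N$, let $0\le\lambda_M\to0$, and set*
$$m_M=\inf_{u\in\mathcal S_N}\Big\{\mathcal L_M(u)+\lambda_M\int_{\mathbb P}\|u^p-g\|^2d\mu\Big\}.$$
*If $M\lambda_M\to\infty$, then $m_M\to\ell_N$. If $M\lambda_M\to0$ and $N\ge Q+1$, then $m_M\to0$.*

*Proof.* Fixed families with $\mathcal L$ close to $\ell_N$ give $\limsup m_M\le\ell_N$. If $M\lambda_M\to\infty$, families within $1/M$ of the infimum satisfy $\mathcal E^2=O(1/\lambda_M)=o(M)$. Proposition A.4 then gives $\liminf m_M\ge\ell_N$. For the second assertion, the family of Section 3.2 gives $m_M\le CM\lambda_M$. ∎

**Corollary A.6.** *Let $\mathbb W_k\subset H$ be finite-dimensional spaces whose orthogonal projections $\tilde P_k$ converge strongly to the identity. Assume that each element of $\mathbb W_k$ is a polynomial on some nonempty open subset of $\Omega_0$. Define the loss $\tilde{\mathcal L}_k$ with $\tilde P_k$ in place of $P_M$. If $N\ge Q+1$, then $\min_{\mathcal S_N}\tilde{\mathcal L}_k=0$, and every sequence of minimizers satisfies $\mathcal E(u_k)\to\infty$.*

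*Proof.* Let $w\in\mathbb W_k$ be orthogonal to $H_\Gamma$. Then $w$ is harmonic in the connected set $\Omega_0$, so it coincides there with a harmonic polynomial. This polynomial vanishes on $\partial\Omega$ and is therefore zero. Hence $w\in H_\Gamma$, and $w=0$. It follows that $\tilde P_kH_\Gamma=\mathbb W_k$. In Section 3.2, replace $\Pi h_0$ by any $y\in H_\Gamma$ with $\tilde P_ky=\tilde P_kh_0$. The resulting family has zero loss.

Suppose that $\mathcal E(u_k)$ is bounded along a subsequence of minimizers. Then, along a further subsequence, $u_k-g\rightharpoonup u-g$ in $L^2(\mathbb P;H)$, and $u\in\mathcal S_N$ as in Proposition A.4. Moreover, $0=\tilde P_k\mathscr B^pu_k^p\rightharpoonup\mathscr B^pu^p$ in $L^2(\mathbb P;H)$. Thus $\mathcal L(u)=0$, contradicting Proposition A.1. ∎

**Remark A.7.** The proof of Theorem 2.1 uses the measure $\mu$ only through the inequality $\ell_N>0$. The map $p\mapsto\mathfrak u^p-g$ is real analytic and has infinite-dimensional span, so the preimage of any finite-dimensional subspace is a null set. Its values at $N+1$ independent uniform samples are therefore almost surely linearly independent. Hence Theorem 2.1 also holds almost surely when $\mu$ is replaced by the empirical measure of a fixed batch of at least $N+1$ samples, with $\ell_N$ and $c_{N,\tau}$ depending on the batch.
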